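\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Fp}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ave}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}

\begin{frontmatter}

\title{A short proof of the Gaussian concentration bound for high-temperature quantum Gibbs states with long-range interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kuwahara and Saito bounded the moment generating function of few-body observables in high-temperature Gibbs states of finite quantum spin systems.
Their theorem assumes that the Hamiltonian and the observable are sums of $k$-body terms of total strength at most $g$ per spin, and it allows interactions of any range.
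We give a self-contained proof of about one page that uses no cluster expansion.
One induction, modelled on the Lov\'asz local lemma, bounds from below the trace of an ordered product of local factors.
The Lie product formula then excludes zeros of the generating function from a disc, and the theorem follows from an elementary estimate of Taylor coefficients.
The range of inverse temperatures grows from $0\le\beta<1/(8e^3gk)$ to $0\le\beta<1/(6gk)$.
Gaussian concentration holds in this larger range.
So do ensemble equivalence and weak eigenstate thermalization, for the dominant energy shell and widths that are not exponentially small in the number of spins.
\end{abstract}

\begin{keyword}
Long-range interactions \sep Concentration bound \sep Zeros of partition functions \sep Lov\'asz local lemma \sep Ensemble equivalence
\end{keyword}

\end{frontmatter}

\section{Introduction}

At high temperature, an extensive observable of $n$ spins is expected to fluctuate like a sum of $n$ independent variables.
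For long-range interactions this cannot be deduced from a finite correlation length, since in general there is none.
Kuwahara and Saito~\cite{KS} showed that no geometric assumption is needed.
Suppose that every term of the Hamiltonian $H$ and of the observable $\Fp$ acts on at most $k$ spins, and that in each operator the terms acting on any one spin have total norm at most $g$.
Their main theorem~\cite[Theorem~1]{KS} bounds the moment generating function of $\Fp$ in the Gibbs state whenever $\beta<1/(8e^3gk)$.
From it they obtain Gaussian tails, the equivalence of the canonical and micro-canonical ensembles, and weak eigenstate thermalization.

The proof in Ref.~\cite{KS} is a cluster expansion.
It reduces a multi-parameter Taylor series to connected clusters, writes each derivative as a trace over copies of the system, estimates these traces, and sums over clusters layer by layer.
Each of the four steps occupies an appendix.
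According to Ref.~\cite{SSA}, a flaw was later found in the underlying convergence argument, and a repair has been reported.
Nothing below depends on that argument.

The closest later proof that we know is due to S\'anchez-Segovia, Schneider and Alhambra~\cite{SSA}, for power-law interactions whose exponent exceeds the lattice dimension.
They write the generating function as a polymer model, apply the Koteck\'y--Preiss theorem~\cite{KP}, and verify its hypothesis by counting trees.
The polymer approach to this generating function goes back to Neto\v{c}n\'y and Redig~\cite{NR}; see also Ref.~\cite{NF}.
Harrow, Mehraban and Soleimanifar~\cite{HMS} exclude zeros of the partition function of geometrically local Hamiltonians by removing one site at a time, with an expansion over connected sets inside each step.
Recent work on long-range Pauli Hamiltonians~\cite{PZC} and on all-to-all Gibbs samplers~\cite{Ber} also rests on cluster expansions.
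All of these arguments have to control a sum over connected families of interaction terms.

The proof given here contains no such sum.
Its steps are the following.
\begin{enumerate}
\item Let $a_1,\dots,a_N$ be local operators such that those overlapping any given one have total norm at most $1/6$.
Then the normalized trace of $(1+a_1)\cdots(1+a_N)$ has modulus at least $\exp(-3\sum_i\|a_i\|)$ (Proposition~\ref{prop:product}).
This follows by induction from a two-term identity.
\item Neither this hypothesis nor this bound changes when each $a_i$ is cut into $M$ equal pieces.
Hence the Lie product formula gives $\tr(e^{-z\Fp}e^{-\beta H})\neq0$ for $\beta+|z|\le1/(6gk)$.
\item The absence of zeros and the trivial estimate $\|e^{-z\Fp}\|\le e^{|z|\|\Fp\|}$ imply the theorem of Ref.~\cite{KS}, with a threshold larger by the factor $4e^3/3\approx26.8$ (Theorem~\ref{thm:main}).
\end{enumerate}

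Each step has precedents.
Comparing a quantity inductively with the same quantity with one factor deleted is the method of the Lov\'asz local lemma~\cite{EL} and of Dobrushin's treatment of polymer models~\cite{Dob}; Scott and Sokal~\cite{SS} explained the link between the two.
Barvinok~\cite{Bar1,Bar2} proved non-vanishing theorems of this kind for products of ordinary, commuting random variables.
Passing information on zeros through a product formula is familiar from quantum Lee--Yang theorems~\cite{SF}.
The last step is Carath\'eodory's classical coefficient inequality, and deducing Gaussian behaviour from the absence of zeros is standard~\cite{LPRS}.
What we add is the induction hypothesis~\eqref{eq:claim}.
It carries an arbitrary set of marked factors, each left at its own place in the product, so that overlapping operators never have to be reordered.

Section~\ref{sec:setup} states the theorem and derives the concentration bound.
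Section~\ref{sec:ensemble} draws the consequences for the micro-canonical ensemble, and Section~\ref{sec:summary} collects some remarks.
The whole proof of the theorem is in Section~\ref{sec:proof} and \ref{app:product}.

\section{Setup and Main results}\label{sec:setup}

Let $V$ be a set of $n$ spins, each of finite dimension $d$.
The Hermitian Hamiltonian $H$ and the operator $\Fp$ have the form
\begin{align}
H=\sum_{|X|\le k}h_X,\qquad \Fp=\sum_{|X|\le k}f_X, \label{eq:local}
\end{align}
where $h_X$ and $f_X$ are supported on $X\subseteq V$.
With $\|\cdot\|$ the operator norm, we assume
\begin{align}
\sum_{X\ni v}\|h_X\|\le g,\qquad \sum_{X\ni v}\|f_X\|\le g\qquad\text{for every }v\in V. \label{eq:g}
\end{align}
All sets $X$ are taken to be non-empty, since an additive constant in $H$ or $\Fp$ has no effect on fluctuations.
Put $\bar H:=\sum_X\|h_X\|$ and $\bar\Fp:=\sum_X\|f_X\|$, so that $\|H\|\le\bar H\le gn$ and $\|\Fp\|\le\bar\Fp\le gn$.
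For an inverse temperature $\beta\ge0$ we write
\begin{align}
\rho:=\frac{e^{-\beta H}}{Z},\qquad Z:=\tr e^{-\beta H},\qquad \ave{O}_\beta:=\tr(O\rho).
\end{align}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:local} and \eqref{eq:g}, and set
\begin{align}
\beta_*:=\frac{1}{6gk}.
\end{align}
If $\beta\ge0$ and $\tau\in\mathbb{C}$ satisfy $\beta+|\tau|<\beta_*$, then $\tr(e^{-\tau\Fp}\rho)\ne0$ and
\begin{align}
\Bigl|\log\tr\bigl(e^{-\tau\Fp}\rho\bigr)+\tau\ave{\Fp}_\beta\Bigr|\le\frac{2|\tau|^2\|\Fp\|}{\beta_*-\beta-|\tau|}, \label{eq:main}
\end{align}
where the logarithm is the analytic branch that vanishes at $\tau=0$.

In particular, if $\Fp$ is Hermitian, $\tau$ is real and $\beta+|\tau|<\beta_c:=1/(8e^3gk)$, then
\begin{align}
\log\tr\bigl(e^{-\tau\Fp}\rho\bigr)\le-\tau\ave{\Fp}_\beta+\frac{\tau^2\bar\Fp}{\beta_c-\beta-|\tau|}. \label{eq:KS}
\end{align}
\end{theorem}

Inequality~\eqref{eq:KS} is Theorem~1 of Ref.~\cite{KS}, with the same hypotheses and constants.
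We postpone the proof to Section~\ref{sec:proof} and turn first to the consequences.
For Hermitian $\Fp$, let $P_\rho$ be the distribution of the outcome $x$ of a measurement of $\Fp$ in the state $\rho$.

\begin{corol}\label{cor:tail}
Assume \eqref{eq:local} and \eqref{eq:g}, let $\Fp\ne0$ be Hermitian, and let $0\le\beta<\beta_*$.
For every $x_0\ge0$,
\begin{align}
P_\rho\bigl(|x-\ave{\Fp}_\beta|\ge x_0\bigr)\le2\exp\left(-\frac{(\beta_*-\beta)\,x_0^2}{12\|\Fp\|}\right). \label{eq:tail}
\end{align}
\end{corol}

\textit{Remark.}
Corollary~1 of Ref.~\cite{KS} has the exponent $-(\beta_c-\beta)x_0^2/(2\bar\Fp)$.
It follows from \eqref{eq:tail} because $\beta_*\ge6\beta_c$ and $\|\Fp\|\le\bar\Fp$.
The choice $\beta=0$, $\Fp=H$ controls the density of states, as in Corollary~2 there: if $\tr H=0$, the fraction of eigenvalues outside $[-x_0,x_0]$ is at most $2\exp[-x_0^2/(72g^2kn)]$.

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
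The probability vanishes for $x_0>2\|\Fp\|$, so let $x_0\le2\|\Fp\|$.
For $\tau=(\beta_*-\beta)x_0/(4\|\Fp\|+x_0)$, the right-hand side of \eqref{eq:main} equals $\tau x_0/2$.
By Markov's inequality and \eqref{eq:main} at $\pm\tau$, each of the two tails has probability at most $e^{-\tau x_0/2}$.
Finally, $\tau\ge(\beta_*-\beta)x_0/(6\|\Fp\|)$.
\end{proof}

\section{Concentration bound and Ensemble equivalence}\label{sec:ensemble}

The passage from concentration to the micro-canonical ensemble follows Refs.~\cite{Tasaki,KS}.
We include it to record what it gives for $\beta<\beta_*$.

Fix an orthonormal eigenbasis $\{\ket{E}\}$ of $H$ and a width $\Delta>0$.
Let $\Nc_{U,\Delta}$ be the number of basis states with energy in $(U-\Delta,U]$, and let $\ave{\cdot}_{U,\Delta}$ be the uniform average over them.
Put $\delta:=\min(\Delta,1/\beta)$.
We use the dominant shell: $U\in\delta\mathbb{Z}$ is chosen to maximize $e^{-\beta U}\Nc_{U,\delta}$.
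For Hermitian $\Fp$, write
\begin{align}
y_E:=\bra{E}\Fp\ket{E}-\ave{\Fp}_\beta,\qquad K:=2e\Bigl(1+\frac{gn}{\delta}\Bigr).
\end{align}

\begin{corol}\label{cor:ensemble}
Under the assumptions of Corollary~\ref{cor:tail}, and for this choice of $U$,
\begin{align}
\frac{1}{\Nc_{U,\Delta}}\sum_{E\in(U-\Delta,U]}\Bigl(\frac{y_E}{n}\Bigr)^2\le\frac{24g}{\beta_*-\beta}\,\frac{\log(3K)}{n}. \label{eq:ensemble}
\end{align}
\end{corol}

The left-hand side is the sum of $n^{-2}(\ave{\Fp}_{U,\Delta}-\ave{\Fp}_\beta)^2$ and the variance of $\bra{E}\Fp\ket{E}/n$ over the shell.
Thus \eqref{eq:ensemble} gives both ensemble equivalence and weak eigenstate thermalization whenever $\Delta\ge e^{-o(n)}$.

\begin{proof}[Proof of Corollary~\ref{cor:ensemble}]
The spectrum of $H$ meets at most $2+2gn/\delta$ of the intervals $(\nu\delta-\delta,\nu\delta]$, $\nu\in\mathbb{Z}$.
Each contributes at most $e^{\beta\delta}e^{-\beta U}\Nc_{U,\delta}$ to $Z$, so $Z\le Ke^{-\beta U}\Nc_{U,\Delta}$.
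Hence $1/\Nc_{U,\Delta}\le Ke^{-\beta E}/Z$ for every $E$ in the shell.
For a convex function $\psi\ge0$, Jensen's inequality in each state $\ket{E}$ now gives
\begin{align}
\frac{1}{\Nc_{U,\Delta}}\sum_{E\in(U-\Delta,U]}\psi(y_E)\le K\,\bigl\langle\psi\bigl(\Fp-\ave{\Fp}_\beta\bigr)\bigr\rangle_\beta. \label{eq:transfer}
\end{align}
Take $\psi(y)=e^{y^2/(2\sigma^2)}$ with $\sigma^2=12gn/(\beta_*-\beta)$.
By \eqref{eq:tail}, the average on the right is at most $1+\int_0^\infty e^{u}\cdot2e^{-2u}\,du=3$.
By convexity of the exponential, the mean of $y_E^2$ over the shell is then at most $2\sigma^2\log(3K)$.
\end{proof}

\textit{Remark.}
Inequality~\eqref{eq:transfer} holds for every $\beta\ge0$.
Suppose, as in Theorem~2 of Ref.~\cite{KS}, that $P_\rho(|x-\ave{\Fp}_\beta|\ge s\sigma)\le e^{-s^\gamma}$ for some $\sigma,\gamma>0$ and all $s\ge0$.
For $s\ge1$ take $\psi(y)=\max(0,|y|/\sigma-s+1)$.
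Then the fraction of the shell with $|y_E|\ge s\sigma$ is at most $K\int_{s-1}^\infty e^{-u^\gamma}du$.
For each $\theta<1$ this is at most $C_{\gamma,\theta}Ke^{-\theta s^\gamma}$, with a constant that we do not track.
The decay rate in that theorem corresponds to $\theta=\gamma e^{-\gamma/2}\le2/e$.

\section{Summary and future perspectives}\label{sec:summary}

For $k$-body operators of strength at most $g$ per spin, the theorem of Kuwahara and Saito reduces to a statement about finite products of local factors.
This removes the cluster expansion from the proof and extends the theorem to $\beta<1/(6gk)$.

The proof of Proposition~\ref{prop:product} uses only the two properties \eqref{eq:facts} of the normalized trace, and every product state $\rho_0$ shares them.
The number of exponentials plays no role either.
Hence the same argument shows that $\tr(\rho_0\,e^{z_1H_1}\cdots e^{z_pH_p})\ne0$ whenever each $H_l$ satisfies \eqref{eq:local} and \eqref{eq:g} and $\sum_l|z_l|\le\beta_*$.

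We do not claim that $\beta_*$ is optimal.
For Pauli Hamiltonians, Ref.~\cite{PZC} obtains a zero-free disc with a better dependence on $k$ by using the vanishing of traces.
The induction below ignores such cancellations, and it would be interesting to know whether it can be made to use them.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Ordered products}

The normalized trace $\ave{A}_0=d^{-n}\tr A$ satisfies
\begin{align}
|\ave{A}_0|\le\|A\|,\qquad \ave{AB}_0=\ave{A}_0\ave{B}_0\quad\text{if $A$ and $B$ have disjoint supports.} \label{eq:facts}
\end{align}
These two properties imply the following statement, which is proved in \ref{app:product}.

\begin{prop}\label{prop:product}
Let $a_1,\dots,a_N$ be operators supported on non-empty sets $X_1,\dots,X_N\subseteq V$, not necessarily distinct, and put $t_i:=\|a_i\|$.
Suppose that
\begin{align}
\sum_{i:\,X_i\cap X_j\ne\emptyset}t_i\le\frac16\qquad\text{for every }j, \label{eq:condition}
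\end{align}
where the sum includes $i=j$.
Then
\begin{align}
\bigl|\ave{(1+a_1)(1+a_2)\cdots(1+a_N)}_0\bigr|\ge\exp\Bigl(-3\sum_{i=1}^Nt_i\Bigr). \label{eq:lower}
\end{align}
\end{prop}

\subsection{Absence of zeros}

Let $R:=\beta_*-\beta>0$ and let $z\in\mathbb{C}$ with $|z|\le R$.
Fix any order of the sets $X$.
The Lie product formula for matrices states that
\begin{align}
e^{-z\Fp}e^{-\beta H}=\lim_{M\to\infty}\Biggl[\prod_X\Bigl(1-\frac{zf_X}{M}\Bigr)\Biggr]^M\Biggl[\prod_X\Bigl(1-\frac{\beta h_X}{M}\Bigr)\Biggr]^M. \label{eq:lie}
\end{align}
(At fixed $n$, the two brackets differ from $e^{-z\Fp/M}$ and $e^{-\beta H/M}$ by $\mathcal{O}(M^{-2})$, so the error in \eqref{eq:lie} is $\mathcal{O}(M^{-1})$.)

For each $M$, the operator under the limit is an ordered product of factors $1+a_i$, in which every $-zf_X/M$ and every $-\beta h_X/M$ occurs $M$ times.
By \eqref{eq:g}, the $a_i$ with $X_i$ containing a given spin have total norm at most $g(|z|+\beta)$.
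Since $|X_j|\le k$, the sum in \eqref{eq:condition} is at most $kg(|z|+\beta)\le1/6$.
Moreover, $\sum_it_i=|z|\bar\Fp+\beta\bar H$ does not depend on $M$.
Applying Proposition~\ref{prop:product} and letting $M\to\infty$, we obtain
\begin{align}
\bigl|\ave{e^{-z\Fp}e^{-\beta H}}_0\bigr|\ge e^{-3(|z|\bar\Fp+\beta\bar H)}>0\qquad\text{for }|z|\le R. \label{eq:zerofree}
\end{align}

\subsection{Summation of the Taylor series}

By \eqref{eq:zerofree}, the entire function $\tr(e^{-z\Fp}\rho)$ has an analytic logarithm on a neighbourhood of the disc $|z|\le R$:
\begin{align}
\phi(z):=\log\tr\bigl(e^{-z\Fp}\rho\bigr)=\sum_{m\ge1}c_mz^m,\qquad c_1=-\ave{\Fp}_\beta.
\end{align}
Since $\rho$ is a state, $|\tr(e^{-z\Fp}\rho)|\le e^{|z|\|\Fp\|}$.
Therefore $u(\theta):=R\|\Fp\|-\operatorname{Re}\phi(Re^{i\theta})$ is non-negative.
Its mean over $\theta$ is $R\|\Fp\|$, because $\phi(0)=0$.
For $m\ge1$, computing the $m$th Fourier coefficient of $u$ gives
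\begin{align}
|c_m|R^m=\frac1\pi\left|\int_0^{2\pi}u(\theta)e^{-im\theta}\,d\theta\right|\le\frac1\pi\int_0^{2\pi}u(\theta)\,d\theta=2R\|\Fp\|.
\end{align}
Hence, for $|\tau|<R$,
\begin{align}
\bigl|\phi(\tau)+\tau\ave{\Fp}_\beta\bigr|\le2R\|\Fp\|\sum_{m\ge2}\Bigl(\frac{|\tau|}{R}\Bigr)^m=\frac{2|\tau|^2\|\Fp\|}{R-|\tau|},
\end{align}
which is \eqref{eq:main}.

If $\Fp$ is Hermitian, then $\tr(e^{-\tau\Fp}\rho)>0$ for real $\tau$, so $\phi$ is the real logarithm on $(-R,R)$.
Inequality~\eqref{eq:KS} now follows from $\|\Fp\|\le\bar\Fp$ and $\beta_*-\beta-|\tau|\ge2(\beta_c-\beta-|\tau|)$; the latter holds because $\beta_*\ge2\beta_c$. \qed

\appendix

\section{Proof of Proposition~\ref{prop:product}}\label{app:product}

By \eqref{eq:condition}, every $t_j$ lies in $[0,1/6]$.
On this interval,
\begin{align}
\frac{1+2t}{1-2t}\le2^{6t},\qquad e^{-3t}\le1-2t. \label{eq:scalar}
\end{align}
Indeed, both inequalities hold at $t=0$ and $t=1/6$, and the functions $\log\frac{1+2t}{1-2t}$ and $e^{-3t}$ are convex there.

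For disjoint sets $S,T\subseteq\{1,\dots,N\}$, define
\begin{align}
W(S,T):=\ave{b_1b_2\cdots b_N}_0,\qquad
b_i:=\begin{cases}1+a_i,&i\in S,\\ a_i,&i\in T,\\ 1,&\text{otherwise,}\end{cases}
\end{align}
and $W(S):=W(S,\emptyset)$.
Say that $j$ \emph{touches} $T$ if $X_j$ meets $\bigcup_{i\in T}X_i$.
Let $w(S,T)$ be the sum of $t_j$ over those $j\in S$ that touch $T$, and let $t_T:=\prod_{i\in T}t_i$.
We prove by induction on $|S|$, for all $T$ at once, that
\begin{align}
|W(S,T)|\le2^{6w(S,T)}\,t_T\,|W(S)|. \label{eq:claim}
\end{align}

Suppose first that no element of $S$ touches $T$; this includes the case $S=\emptyset$.
The factors indexed by $S$ and those indexed by $T$ then act on disjoint sets of spins.
By \eqref{eq:facts}, $W(S,T)=W(S)\,W(\emptyset,T)$ and $|W(\emptyset,T)|\le t_T$, so \eqref{eq:claim} holds.

For the remaining case we remove one factor.
For any $j\in S$, with $S':=S\setminus\{j\}$, splitting $1+a_j$ into its two terms gives
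\begin{align}
W(S,T)=W(S',T)+W(S',T\cup\{j\}). \label{eq:split}
\end{align}
By \eqref{eq:condition} we have $w(S',\{j\})\le1/6$, so \eqref{eq:claim} for $S'$ gives $|W(S',\{j\})|\le2t_j|W(S')|$.
Identity~\eqref{eq:split} with $T=\emptyset$ therefore yields
\begin{align}
|W(S)|\ge(1-2t_j)\,|W(S')|. \label{eq:ratio}
\end{align}
Now choose $j\in S$ that touches $T$.
Then
\begin{align}
w(S,T)=w(S',T)+t_j,\qquad w(S',T\cup\{j\})\le w(S',T)+\frac16,
\end{align}
the inequality again by \eqref{eq:condition}.
We apply \eqref{eq:claim} for $S'$ to both terms of \eqref{eq:split}, and then use \eqref{eq:ratio} and \eqref{eq:scalar}:
\begin{align}
|W(S,T)|&\le(1+2t_j)\,2^{6w(S',T)}\,t_T\,|W(S')|\notag\\
&\le\frac{1+2t_j}{1-2t_j}\,2^{6w(S',T)}\,t_T\,|W(S)|\le2^{6w(S,T)}\,t_T\,|W(S)|.
\end{align}
This closes the induction.

Consequently \eqref{eq:ratio} holds for every $S$ and every $j\in S$.
Starting from $W(\emptyset)=1$ and adding the indices one at a time, we find $|W(\{1,\dots,N\})|\ge\prod_j(1-2t_j)$.
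The second inequality in \eqref{eq:scalar} gives \eqref{eq:lower}. \qed

\end{document}
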